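# Semi-Infinite Optimization: Critical Dimensions for Differentiable Stability of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen, Twilt, and Weber proved that a compact semi-infinite feasible set is generically stable up to homeomorphism. We determine when homeomorphism can be improved to $C^k$-diffeomorphism on a dense set of $C^\infty$-data with compact feasible set. Let $d$ be the number of variables minus the number of equations, and let the index set be a compact manifold, possibly with boundary and corners, of dimension at least two. For $k=1$, the improvement is possible exactly when $d\le7$ if the index set has no boundary, $d\le4$ if it has a boundary at which at most two faces meet, and $d\le3$ otherwise. For $k\ge2$, the bounds 7 and 4 persist in the absence of corners, while any corner lowers the bound to 2. Above these bounds, we construct an open set of topologically stable problems none of which is $C^k$-stable. For one-dimensional index sets there is no bound.

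**Key Words.** Semi-infinite optimization, differentiable stability, moduli, nice dimensions, genericity.

## 1. Introduction

We study feasible sets of the form

$$M[H,G]=\{x\in\mathbb R^n\mid H(x)=0,\ G(x,y)\ge0\text{ for all }y\in Y\}, \tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$, $m<n$, and $G:\mathbb R^n\times\mathbb R^r\to\mathbb R$ are smooth ($C^\infty$), and $Y\subset\mathbb R^r$ is compact. Put $d=n-m$, and let $E_G(x)=\{y\in Y\mid G(x,y)=0\}$ be the set of active indices at a feasible point $x$.

Jongen, Twilt, and Weber (Ref. 1) showed that a compact set (1) keeps its homeomorphism type under small perturbations precisely when the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds on it. They also showed that the stronger extended linear independence constraint qualification (ELICQ) is generic. For finite $Y$, linear independence yields stability up to diffeomorphism (cf. Ref. 2). One may therefore ask whether (ELICQ), or any other generic condition, does the same for infinite $Y$.

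The answer depends on $d$ and on the corners of $Y$, and we find the critical value of $d$ for every order of differentiability. For example, with a three-dimensional cube as index set and four variables, there is an open set of data for which the feasible set is always a topological ball but is never stable up to $C^1$-diffeomorphism. With a square as index set, generic compact feasible sets are $C^1$-stable up to $d=4$, but $C^2$-stable only up to $d=2$.

Singularity theory was applied to (1) by Jongen and Zwier (Ref. 3). The closest earlier result is Bryzgalova's (Ref. 4): over a manifold without boundary, generic marginal functions of at most six parameters have stable smooth normal forms, whereas moduli occur for more parameters. Since the boundary of (1) is locally a graph over $d-1$ variables, the bound 7 for $C^\infty$-equivalence is essentially hers. Related results concern cut loci (Ref. 5), convex hulls (Ref. 6), and constrained minima (Ref. 7). The singularities used below come from the lists of Arnold and Siersma (Refs. 8 and 9), and our positive results for $k=\infty$ follow Mather's classical method.

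A modulus of the function $G(x,\cdot)$ need not be a $C^1$-invariant of the feasible set. Indeed, the first modulus at a corner of $Y$ is invisible to $C^1$-diffeomorphisms. Our main task is to decide which moduli remain visible. To our knowledge, the resulting thresholds for $C^1$- and $C^2$-equivalence are new. For mappings between manifolds, the corresponding problem was solved by du Plessis and Wall (Ref. 10; see also Ref. 11). There, $C^1$-stable and $C^\infty$-stable mappings are dense in the same "nice dimensions." For feasible sets, the two ranges can differ.

We obtain the invariants by magnifying the set of points with several active indices, where necessary around moving centers. In the limit, a $C^1$-diffeomorphism acts on all these magnifications by one linear map.

Section 2 contains the theorems and the four models on which the lower bounds rest. The proofs are given in Section 3.

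## 2. Definitions and Main Results

As in Ref. 1, the nonempty compact set $Y$ is defined by finitely many smooth equations and inequalities whose active gradients are linearly independent. Let $s\ge1$ be its dimension, and let $\mathbb H^l$ be the nonnegative orthant of $\mathbb R^l$. The *depth* of a point of $Y$ is the number $l$ of inequalities active there. Around such a point, $Y$ has smooth coordinates

$$(u,z)\in\mathbb H^l\times\mathbb R^{s-l}. \tag{2}$$

Let $\ell$ be the largest depth. All depths $0,\dots,\ell$ occur.

Recall that (EMFCQ) at $x$ requires $\operatorname{rank}DH(x)=m$ and a vector $v\in\operatorname{Ker}DH(x)$ with $D_xG(x,y)v>0$ for all $y\in E_G(x)$. It implies that the tangent cone of (1) at $x$ equals the linearized cone.

Let $\mathscr D$ be the set of smooth pairs $(H,G)$ with compact feasible set, endowed with the strong topology $C_s^\infty$. Throughout, $k\in\{1,2,\dots,\infty\}$.

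**Definition 2.1.** Two subsets of $\mathbb R^n$ are *$C^k$-equivalent* if a $C^k$-diffeomorphism of $\mathbb R^n$ carries one onto the other. A pair in $\mathscr D$ is *$C^k$-stable* if all pairs in some neighborhood of it have $C^k$-equivalent feasible sets.

**Definition 2.2.** The *critical dimension* $d_k(Y)$ is given by the following table.

| Index set | Example | $k=1$ | $2\le k\le\infty$ |
|---|---|---|---|
| $s=1$ | interval | $\infty$ | $\infty$ |
| $s\ge2,\ \ell=0$ | sphere | 7 | 7 |
| $s\ge2,\ \ell=1$ | disk | 4 | 4 |
| $\ell=2$ | square | 4 | 2 |
| $\ell\ge3$ | cube | 3 | 2 |

Our main result is the following.

**Theorem 2.1. Instability Theorem.** Let $d>d_k(Y)$. Then there is an open set $\mathscr O\subset\mathscr D$, containing a pair that is affine in $x$, with the following properties.

(a) For every pair in $\mathscr O$, (EMFCQ) holds at all feasible points, and the feasible set is homeomorphic to a closed $d$-ball.

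(b) Every nonempty open subset of $\mathscr O$ contains uncountably many pairs whose feasible sets are pairwise not $C^k$-equivalent.

In particular, no pair in $\mathscr O$ is $C^k$-stable. So, for $d>d_k(Y)$, no condition that holds on a dense set of data can imply $C^k$-stability. The next theorem shows that all the bounds are exact.

**Theorem 2.2. Differentiable Stability Theorem.** Let $d\le d_k(Y)$. Then the $C^k$-stable pairs form an open and dense subset of $\mathscr D$.

Theorem 2.1 rests on four models. Each consists of a domain $W$, a polynomial $f_a$ with $0<a<1$, and monomials $e_0=1,e_1,\dots,e_{c-1}$.

| Model | $W$ | $f_a$ | $e_1,\dots,e_{c-1}$ | $c$ |
|---|---|---|---|---|
| I | $\mathbb H^2$ | $\frac12(u_1^2+u_2^2)+au_1u_2$ | $u_1,u_2$ | 3 |
| II | $\mathbb H^3$ | $\frac12(u_1^2+u_2^2+u_3^2)+au_1u_2+2(u_1+u_2)u_3$ | $u_1,u_2,u_3$ | 4 |
| III | $\mathbb H^1\times\mathbb R$ | $u^2+auz^2+z^4$ | $z,z^2,u,uz$ | 5 |
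| IV | $\mathbb R^2$ | $z_1^4+az_1^2z_2^2+z_2^4$ | $z_1,z_2,z_1^2,z_1z_2,z_2^2,z_1^2z_2,z_1z_2^2$ | 8 |

Models III and IV are the singularities known as $K_{4,2}$ and $X_9$.

**Definition 2.3.** Let $d\ge c$, write $x=(x_0,\dots,x_{d-1})$, and let $a(\cdot)$ be a smooth function near $0\in\mathbb R^d$ with values in $(0,1)$. For $x$ near the origin, put

$$F(x,w)=f_{a(x)}(w)+\sum_{j<c}x_je_j(w), \tag{3a}$$

$$X[a]=\{x\mid F(x,w)\ge0\text{ for all }w\in W,\quad x_j\ge0\text{ for }j\ge c\}. \tag{3b}$$

**Theorem 2.3. Moduli Theorem.** Fix a model and $d\ge c$. Let $k=2$ for Model I and $k=1$ for the others. For each function $a'$ as above, there are a neighborhood $\mathcal U$ of the origin and a finite set $S\subset(0,1)$ with the following property. If a local $C^k$-diffeomorphism carries the germ of some $X[a]$ at $0$ onto the germ of $X[a']$ at $\hat x\in\mathcal U$, then $\hat x=0$ and $a(0)\in S$.

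We close this section by making the first two models explicit.

**Example 2.1.** Put $\xi_i=-x_i$ and

$$\psi_a(\xi_1,\xi_2)=\begin{cases}\left[\dfrac{\xi_1^2-2a\xi_1\xi_2+\xi_2^2}{1-a^2}\right]^{1/2},&\xi_1\ge a\xi_2,\ \xi_2\ge a\xi_1,\\[2mm] \max\{\xi_1,\xi_2,0\},&\text{otherwise.}\end{cases} \tag{4}$$

In Model I, the Kuhn–Tucker conditions give $\min_WF=x_0-\frac12\psi_{a(x)}^2$.

In Model II, the Hessians with respect to $(u_1,u_3)$ and $(u_2,u_3)$ are indefinite. Hence every minimizer lies in the face $u_3=0$ or on the $u_3$-axis. On each of these, $F$ is strictly convex. Therefore $\min_WF=x_0-\frac12\max\{\psi_{a(x)},\xi_3\}^2$, and there are two minimizers exactly when

$$\xi_3=\psi_{a(x)}(\xi_1,\xi_2)>0. \tag{5}$$

## 3. Lemmas and Proofs of the Theorems

We begin with some conventions for the models. Give weight 2 to $u$ in Model III and weight 1 to all other index variables. Then $f_a$ is positive on $W\setminus\{0\}$ and weighted homogeneous, of degree $\omega=2$ in Models I, II and $\omega=4$ in Models III, IV. Put $\omega_j=\omega-\operatorname{weight}(e_j)>0$.

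The *$\delta$-rescaling* of $F(x,\cdot)$ is $\delta^{-\omega}F(x,\delta\cdot w)$, where $\delta$ acts according to the weights. It is obtained by replacing each coefficient $x_j$, $j<c$, by $\delta^{-\omega_j}x_j$. In particular, the minimizers of $F(x,\cdot)$ tend to $0$ with $x$. Near the origin, the set $\Gamma=\{x\mid\min_WF=0\}$ is therefore the graph of a Lipschitz function $x_0$ of the other coordinates, with Lipschitz constant tending to zero at the origin.

Write $X=X[a]$, let $E(x)$ be the zero set of $F(x,\cdot)$ in $W$, and put

$$\Pi=\{x\in X\mid x_j=0\text{ for some }j\ge c\},$$

$$Z=\{x\in X\mid x_j=0\text{ for all }j<c\},$$

$$\Sigma=\{x\in X\setminus\Pi\mid E(x)\text{ has at least two points}\}.$$

Objects belonging to $X[a']$ carry a prime. In the first three lemmas, $a$ is a number.

**Lemma 3.1.** In Model III, a polynomial $F\ge0$ has at least three zeros in $W$ if and only if

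$$F=(u-z^2+\delta^2)^2+(a+2)u(z-z_0)^2,\qquad0<\delta<|z_0|. \tag{6}$$

Its zeros are then $(0,\pm\delta)$ and $(z_0^2-\delta^2,z_0)$. Moreover, $x_4=-2(a+2)z_0$, and $x_j=O(|z_0|^{\omega_j})$ for $j<4$.

**Proof.** Write $F=u^2+q(z)u+p(z)$. At a zero with $u>0$, we have $u=-q(z)/2$, and $z$ is a multiple root of the quartic $p-q^2/4$. If there are two such zeros, this quartic is the square of a quadratic. Then $F=(u+q/2)^2+(p-q^2/4)$ has no further zero.

A zero with $u=0$ is a multiple root of $p$. Since $p$ has no cubic term, three zeros force $p=(z^2-\delta^2)^2$ and one zero $(u_0,z_0)$ with $u_0>0$. As $q(z_0)\ne0$, the number $z_0$ is a double root of one of the factors $z^2-\delta^2\pm q/2$.

The minus sign gives $q(\pm\delta)=-(2-a)(\pm\delta-z_0)^2$, contradicting $F\ge0$ near one of the points $(0,\pm\delta)$. The plus sign gives (6). The converse and the remaining assertions are read off from (6). $\square$

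**Lemma 3.2.** In Model III, let $h(z)=\min_{u\ge0}F$, $\sigma=a/\sqrt6$, and $t_*=2/(2-3\sigma^2)$. Define a continuous function by

$$\gamma_a(B)=\begin{cases}0,&B\le(1+\sigma)^{-2},\\ 6\sigma^2B-6(\sqrt B-1)^2,&(1+\sigma)^{-2}\le B\le t_*^2,\\ \text{const}-3\sigma^2B,&B\ge t_*^2.\end{cases} \tag{7}$$

(i) Let $x_4\ne0$, $\tau=x_4/(2a)$, and $B=1-x_3/(a\tau^2)$. Then $h$ is convex if and only if $x_2\ge\tau^2\gamma_a(B)$, and in that case it is strictly convex.

(ii) If $F\ge0$ has two zeros, then $|x_1|\le C\rho^3$ and $|x_0|\le C\rho^4$, where $\rho=|x_2|^{1/2}+|x_3|^{1/2}+|x_4|$. The constant $C$ is locally uniform in $a$.

(iii) If the hypographs of $\gamma_a$ and $\gamma_{a'}$ are affinely equivalent, then $a=a'$.

**Proof.** (i) The function

$$h=z^4+x_2z^2+x_1z+x_0-\tfrac14\min\{0,az^2+x_4z+x_3\}^2$$

is of class $C^1$. Substituting $z=\tau(t-1)$, we obtain for $t^2\ne B$

$$\tfrac12h''=x_2-\tau^2\left[-6(t-1)^2+3\sigma^2(3t^2-B)\mathbf 1_{\{t^2<B\}}\right].$$

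On $t^2>B$, the supremum of the bracket is $0$ if $B\le1$, and $-6(\sqrt B-1)^2$ otherwise. On $t^2<B$, the bracket is a concave quadratic with vertex $t_*>1$, so its supremum is its value at $t=\min\{\sqrt B,t_*\}$. The larger of the two suprema is (7). Finally, $h''$ has only finitely many zeros.

(ii) By rescaling, assume $\rho\le1$. Then $h$ is strictly convex on each of two fixed half-lines $\pm z\ge C_1$. For large $|x_1|$, all minimizers lie in one of them, so the minimizer is unique. Thus $x_1$ is bounded, and $\min h=0$ bounds $x_0$.

(iii) The graph of $\gamma_a$ consists of a ray, a parabolic arc meeting it at a corner, and a second ray tangent to the arc. Four directions are thereby distinguished in an affinely invariant way: the first ray, the second ray, the axis of the parabola, and the tangent to the arc at the corner. Their slopes are

$$s_1=0,\qquad s_2=-3\sigma^2,\qquad s_3=6\sigma^2-6,\qquad s_4=6\sigma+6\sigma^2.$$

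Their cross ratio

$$\frac{(s_1-s_2)(s_3-s_4)}{(s_1-s_4)(s_3-s_2)}=\frac{\sigma}{3\sigma^2-2}$$

is strictly decreasing on $0<\sigma<1/\sqrt6$. $\square$

**Lemma 3.3.** Let $0<a<2$, $p_1,p_2>0$, and

$$P=(z_1^2-p_1^2)^2+a(z_1^2-p_1^2)(z_2^2-p_2^2)+(z_2^2-p_2^2)^2. \tag{8}$$

There is a cross $K=([-l_1,l_1]\times\{0\})\cup(\{0\}\times[-l_2,l_2])$ with the following properties. For $\eta\notin K$, the function $P+\eta\cdot z$ has a unique minimizer, which is nondegenerate. For $\eta\in K$ other than the four endpoints, it has two or four minimizers. Moreover,

$$l_1^2/l_2^2=R_a(p_1/p_2),\qquad R_a(p):=\frac{ap^2+2}{p^4(a+2p^2)}. \tag{9}$$

**Proof.** A minimizer satisfies $\eta_iz_i\le0$. In the variables $t_i=z_i^2\ge0$, we have to minimize the strictly convex function $P-\sum|\eta_i|\sqrt{t_i}$. Its minimizer $t$ is unique, and $t_i>0$ whenever $\eta_i\ne0$. This settles the case $\eta_1\eta_2\neq0$.

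Let $\eta_2=0$. As long as $t_2>0$, stationarity reads

$$t_2=p_2^2-\tfrac a2(t_1-p_1^2),\qquad|\eta_1|=(4-a^2)\sqrt{t_1}\,(t_1-p_1^2).$$

Hence $t_2>0$, and both signs of $z_2$ occur, exactly when $|\eta_1|$ is less than

$$l_1=(4-a^2)(2p_2^2/a)(p_1^2+2p_2^2/a)^{1/2}.$$

For $|\eta_1|>l_1$, we have $t_2=0$ and $\partial P/\partial t_2>0$, so the Hessian in $z$ is positive definite. Exchanging the indices gives $l_2$ and (9). $\square$

**Lemma 3.4.** In Model III or IV, let $\delta\to0$ along a sequence, and let $x^\delta\to0$ with $x_j^\delta>0$ for $j\ge c$. Suppose that the $\delta$-rescalings of $F(x^\delta,\cdot)$ converge to $P$, and that $P+\bar\eta\cdot z$ has finitely many minimizers, at least two. Then, for small $\delta$, a point of $\Sigma$ is obtained from $x^\delta$ by adding $\delta^3(\bar\eta+o(1))$ to the coefficients of $z$ and adjusting $x_0$.

**Proof.** Add $\delta^3\eta$ to those coefficients, and choose $x_0$ so that the point lies on $\Gamma$. Up to additive constants, the rescaled polynomials $P^\delta_\eta$ converge to $P+\eta\cdot z$, locally uniformly in $\eta$. They depend continuously on $\eta$.

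If the assertion fails, then along a subsequence $P^\delta_\eta$ has a unique minimizer for all $\eta$ in a fixed ball around $\bar\eta$. This minimizer is continuous in $\eta$. If the ball and $\delta$ are small, it lies in a union of disjoint closed neighborhoods of the minimizers of $P+\bar\eta\cdot z$. By connectedness, it stays in one of them.

However, those minimizers have distinct $z$-components. Moving $\bar\eta$ slightly in two opposite generic directions selects two different neighborhoods, for the limit polynomial and hence for small $\delta$. This is a contradiction. $\square$

Next, we describe the first-order information that a diffeomorphism preserves. Put

$$\nu(x,w)=D_xF(x,w)\big/\partial_{x_0}F(x,w).$$

Then $\nu(x,0)=dx_0$. The components of $\nu$ include the coordinates of $w$ up to terms of second order, so $\nu(x,\cdot)$ is an embedding near $w=0$.

(EMFCQ) holds near the origin. Hence the dual of the tangent cone of $X$ at $x$ is generated by the $\nu(x,w)$, $w\in E(x)$, and by those $dx_j$, $j\ge c$, for which $x_j=0$. We call its extreme rays the *normal rays* at $x$. Each of these $dx_j$ spans a normal ray. The other normal rays, called *principal*, are spanned by covectors $\nu(x,w)$ and are close to $dx_0$. We choose $\mathcal U$ so small that these statements hold for $X[a']$ on $\mathcal U$.

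For $x^\circ\in Z$ near the origin and small $\delta>0$, we define *test points* $x^\delta\in\Sigma$. Put $x_j^\delta=x_j^\circ+\delta$ for $j\ge c$, and choose the first $c$ coordinates as follows.

- In Model II, take $x_0=\delta^2/2$ and either $\xi=\delta(1,a,1)$ or $\xi=\delta(a,1,1)$. The two zeros differ by $\delta(1,0,-1)$ or $\delta(0,1,-1)$, respectively.
- In Model III, take (6) with $z_0=2\delta$.
- In Model IV, take (8) with $(p_1,p_2)=\delta(p,1)$, where $p>0$ is fixed.

Here $a$ stands for $a(x^\delta)$. This scalar fixed-point equation is solvable by the intermediate value theorem.

The covectors $\nu(x^\delta,w)$, $w\in E(x^\delta)$, are linearly independent. In Model II, this follows from the embedding property. In Models III and IV, use the components $(1,z,z^2)$ and $(1,z_1,z_2,z_1z_2)$, which are perturbed only by $O(\delta^4)$. Thus the test points have two, three, and four normal rays, respectively.

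**Lemma 3.5.** In Models II–IV, let a local $C^1$-diffeomorphism $\Phi$ carry $(X,0)$ onto $(X',\hat x)$, where $\hat x\in\mathcal U$. Then $\hat x=0$, the derivative $L=D\Phi(0)$ preserves the ray of $dx_0$, and $\Phi$ carries the germs of $Z,\Pi,\Sigma$ onto those of $Z',\Pi',\Sigma'$.

**Proof.** Let $x^\circ\in Z$ be near the origin, and put $\tilde x=\Phi(x^\circ)$. We first show that $\tilde x\in Z'$.

The normal rays at the test points all tend to $dx_0$. So the normal rays at $\Phi(x^\delta)$ are distinct and have a common limit. They must be principal, and their indices tend to a common point $\tilde w\in E'(\tilde x)$.

Suppose that two indices merge at $w$, while their base point tends to $x$ and their difference has limit direction $v$. Then the plane spanned by their covectors tends to

$$\operatorname{span}\{\nu(x,w),D_w\nu(x,w)v\}. \tag{10}$$

Consequently, nonparallel limit directions at $x^\circ$ give nonparallel limit directions at $\tilde x$.

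*Model II.* Of two distinct zeros, one lies in the face $u_3=0$ and the other on the positive $u_3$-axis. Hence $\tilde w=0$, $\tilde x_0=\tilde x_3=0$, and $\tilde x_1,\tilde x_2\ge0$. If $\tilde x_2>0$, all nearby pairs of zeros have the form $(t,0,0)$, $(0,0,t)$, which allows only one limit direction. So $\tilde x_2=0$, and likewise $\tilde x_1=0$.

*Model III.* The three zeros in Lemma 3.1 can merge only if both parameters in (6) tend to zero. Hence $\tilde x\in Z'$.

*Model IV.* The zeros are critical points, so every limit direction lies in the kernel of the Hessian at $\tilde w$. This Hessian therefore vanishes. By nonnegativity, so do the third derivatives. Thus $F'(\tilde x,z)=f_{a'(\tilde x)}(z-\tilde w)$. The monomials $z_1^3,z_2^3$ do not occur in $F'$, so $\tilde w=0$ and $\tilde x\in Z'$.

In particular, $\hat x\in Z'$. There are $d-c+1$ normal rays at $\hat x$, which forces $\hat x=0$. Applying the argument to $\Phi^{-1}$ gives $\Phi(Z)=Z'$. The common limit of the rays considered above is $dx_0$ on both sides, so $L$ preserves that ray.

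Near the origin, $\Pi$ consists of the points having a normal ray not close to $dx_0$, and $\Sigma$ consists of the remaining points with at least two normal rays. Both sets are therefore preserved. $\square$

**Proof of Theorem 2.3.** Let $\Phi$ be the diffeomorphism, and put $L=D\Phi(0)$. Limits of sets are taken in the sense of Painlevé and Kuratowski. If $x\to0$ and $\rho\downarrow0$, continuity of $D\Phi$ gives $[\Phi(x+\rho v)-\Phi(x)]/\rho\to Lv$, locally uniformly in $v$. In Models II–IV, it follows that

$$(\Sigma-x)/\rho\to T\quad\Longrightarrow\quad(\Sigma'-\Phi(x))/\rho\to LT. \tag{11}$$

From now on, the test points have $x^\circ=0$, and $x'=\Phi(x^\delta)$. The distance from $x'$ to $\Pi'$ is at least a positive multiple of $\delta$. Since $\Gamma'$ is a Lipschitz graph, the same holds for each $x'_j$, $j\ge c$. These constraints therefore play no role at scales $\rho=o(\delta)$.

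*Case 1: Model I.* Let $\Lambda$ be the set of boundary points at which the tangent cone of $X$ is a half-space, but near which $\partial X$ is not a $C^2$-hypersurface. Then $\Phi(\Lambda)=\Lambda'$.

By (4), $\Lambda$ consists of the points of $\Gamma\cap X\setminus\Pi$ for which $\xi$ lies on one of the rays spanned by

$$(1,a),\quad(a,1),\quad(0,-1),\quad(-1,0),\qquad a=a(x). \tag{12}$$

Indeed, near a nonzero point of the first ray, $\psi_a^2=\xi_1^2+(\xi_2-a\xi_1)_+^2/(1-a^2)$. Near a nonzero point of the third, $\psi_a^2=(\xi_1)_+^2$. In both situations, $\Gamma$ has the form $t_0=(t_1)_+^2$ in smooth coordinates. The other two rays are symmetric to these.

Thus the closure of $\Lambda'$ has a convex tangent cone at each of its points outside $Z'$. The tangent cone of $\Lambda$ at the origin is the nonconvex product of the four rays (12), with $a=a(0)$, and $\mathbb H^{d-3}$. Hence $\hat x\in Z'$, and counting normal rays gives $\hat x=0$.

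The spans of the four pieces of this cone form a pencil, whose cross ratio is $a(0)^2$ for a suitable ordering. This leaves at most six values of $a(0)$ for given $a'(0)$.

*Case 2: Model II.* By (5), the tangent cone of $\Sigma$ at the origin is $\{0\}\times C_{a(0)}\times\mathbb H^{d-4}$, where

$$C_a=\{\xi\in\mathbb R^3\mid\xi_3=\psi_a(\xi_1,\xi_2),\ \max\{\xi_1,\xi_2\}\ge0\}.$$

By Lemma 3.5, $L$ induces a linear equivalence of $C_{a(0)}$ and $C_{a'(0)}$. The curved part of $C_a$ determines the quadratic form

$$q(\xi)=\xi_1^2-2a\xi_1\xi_2+\xi_2^2-(1-a^2)\xi_3^2$$

up to a factor. The boundary of the surface $C_a$ consists of the rays through $r_1=(-1,0,0)$ and $r_2=(0,-1,0)$. For the associated bilinear form, $q(r_1,r_2)^2/[q(r_1)q(r_2)]=a^2$. So $a(0)=a'(0)$.

*Case 3: Model III.* The point $x'$ has three principal rays, so Lemma 3.1 applies to it. Its distance from $Z'$ is of exact order $\delta$, because $\Phi(Z)=Z'$. Hence $|x'_4|$ is of exact order $\delta$, and along a subsequence the $\delta$-rescalings of $F'(x',\cdot)$ converge.

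Take $\rho=\delta^2$ in (11). We claim that

$$(\Sigma-x^\delta)/\delta^2\to\{(0,0)\}\times D\times\mathbb R^{d-4}, \tag{13}$$

where $D$ is an affine image of the hypograph of $\gamma_{a(0)}$. Lemma 3.2(ii) makes the first two coordinates of every limit point zero. Since $x_4/\delta$ has a nonzero limit, the inequality $x_2<\tau^2\gamma_a(B)$, valid on $\Sigma$, passes to the limit and defines $D$.

Conversely, for an interior point of $D$, the limiting function $h$ is not convex. It grows superlinearly and is piecewise a quartic polynomial. So, after adding a suitable linear term, it has finitely many minimizers, at least two. Lemma 3.4 now supplies the required points of $\Sigma$. This proves (13).

The same argument at $x'$ gives a set $D'$ belonging to $a'(0)$. Each of $D,D'$ has exactly one corner, so $L$ preserves the factor $\mathbb R^{d-4}$ and induces a linear equivalence of $D$ and $D'$. Lemma 3.2(iii) gives $a(0)=a'(0)$.

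*Case 4: Model IV.* Write $a,a'$ for the values at the origin. We proceed in three steps.

*Step 1. We identify the rescaled polynomial at $x'$.* By (10), the map $L^{-\mathsf T}$ preserves $\operatorname{span}\{dx_0,dx_1,dx_2\}$. Modulo $dx_0$, it induces a map $A\in GL_2(\mathbb R)$, which is independent of $p$.

Let $z^1,\dots,z^4$ be the points $(\pm p,\pm1)$, and let $w^1,\dots,w^4$ be the indices of the corresponding normal rays at $x'$. The line through $w^i,w^j$ has limit direction $A(z^i-z^j)$.

Put $\delta'=\max_{j<8}|x'_j|^{1/\omega_j}$. Along a subsequence, the $\delta'$-rescalings of $F'(x',\cdot)$ converge to a polynomial $P'\ge0$ with $P'\ne f_{a'}$, and the points $w^i/\delta'$ converge to zeros $\zeta^i$ of $P'$. Each $\zeta^i-\zeta^j$ is a multiple of $A(z^i-z^j)$. No three of the $z^i$ are collinear, so these multiples agree:

$$\zeta^i=\zeta^0+\kappa Az^i.$$

If $\kappa=0$, the Hessian argument in Lemma 3.5 gives $P'=f_{a'}$. Therefore $\kappa\ne0$.

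A quartic that is singular at the four points $(\pm p,\pm1)$ is a quadratic form in $z_1^2-p^2$ and $z_2^2-1$. To see this, expand it in powers of these two polynomials, with coefficients in $\operatorname{span}\{1,z_1,z_2,z_1z_2\}$. Vanishing of the values and gradients removes the terms of order zero and one.

Apply this to $P'(\zeta^0+\kappa Az)$. First, $P'$ is even about $\zeta^0$, and the absence of $z_1^3,z_2^3$ gives $\zeta^0=0$. Second,

$$f_{a'}(Az)=f_b(\mu_1z_1,\mu_2z_2), \tag{14}$$

with $b$ and $\mu_1,\mu_2>0$ independent of $p$. In the coordinates $(\mu_1z_1,\mu_2z_2)$, the polynomial $P'(Az)$ has the form (8) with parameter $b$ and side ratio $\mu p$, where $\mu=\mu_1/\mu_2$.

We have $b\le2$ because $P'\ge0$, and $b\ne2$ because $f_{a'}$ has no multiple factor. Also $b>0$, because the Hessian of $f_{a'}$ is positive definite away from the origin. So Lemma 3.3 applies to $P'$.

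Finally, $P'$ has a nonzero quadratic part. Hence $\delta'^2=O(|x'|)=O(\delta)$, and $\delta'^3=o(\delta)$.

*Step 2. We compare the scales.* Lemmas 3.3 and 3.4, together with the persistence of a unique nondegenerate minimizer, give

$$(\Sigma-x^\delta)/\delta^3\to\{0\}\times K\times\mathbb R^{d-3}. \tag{15}$$

At any scale $\rho=o(\delta^3)$, the bounded cross $K$ is replaced by an unbounded set. Indeed, within distance $O(\rho)$ of $x^\delta$, the four zeros continue as nondegenerate local minimizers $\delta(z^i+o(1))$, and every global minimizer is one of them. The difference of two of the four local minimum values vanishes at $x^\delta$ and has differential

$$\delta\left[(z^i-z^j)\cdot(dx_1,dx_2)+o(1)\right].$$

By the intermediate value theorem, $K$ is therefore replaced by the set of $\eta$ for which $\min_i\eta\cdot z^i$ is attained at least twice. This set is the union of two lines.

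Both statements also hold at $x'$, with $\delta'$ and the cross $K'$ of $P'$. The map induced by $L$ on the $\eta$-plane is $A^{-\mathsf T}$, which preserves boundedness. Taking $\rho=\min\{\delta,\delta'\}^3$ in (11), we see that $\delta'/\delta$ has no subsequence tending to $0$ or $\infty$. Consequently, $A^{-\mathsf T}K$ is a positive multiple of $K'$.

*Step 3. We compare the crosses.* In the coordinates used after (14), the first two steps and (9) give

$$R_b(\mu p)=\mu^{-2}R_a(p)\qquad\text{for all }p>0.$$

Multiply by $p^4$. The limits $p\to0$ and $p\to\infty$ give $\mu^2=a/b$ and $\mu^2=b/a$. Hence $b=a$, and by (14) the binary quartics $f_a$ and $f_{a'}$ are linearly equivalent. Their classical absolute invariant

$$(a/6-a^3/216)^2\big/(1+a^2/12)^3$$

is a nonconstant rational function of $a$. So only finitely many $a$ are possible for given $a'$. $\square$

We turn to perturbations of the data. A *smooth family* is a family $(H_t,G_t)$, $t\in\mathbb R$, that is smooth jointly in all variables. Put $M_t=M[H_t,G_t]$ and $\mathcal M=\{(x,t)\mid x\in M_t\}$. The next lemma adapts the special curve lemma (Ref. 12, Section 2).

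**Lemma 3.6.** The set $\mathscr D$ is open in the space of smooth pairs. Let $(H,G)\in\mathscr D$, and let a property of pairs be given. Suppose that it holds for all small $t$ along every smooth family with $(H_0,G_0)=(H,G)$ and uniformly bounded feasible sets. Then it holds on a neighborhood of $(H,G)$.

**Proof.** Choose an open ball containing $M[H,G]$. Outside it, the largest constraint violation is a positive continuous function of $x$. Perturbations smaller than this function create no feasible point there. This gives a convex neighborhood $\mathscr V$ of $(H,G)$ with uniformly bounded feasible sets.

If the last assertion fails, choose pairs $(H^i,G^i)\in\mathscr V$ without the property, whose differences from $(H,G)$ have all derivatives up to order $i$ bounded by $2^{-2i^2}$. Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $(3/4,3/2)$ with $\chi(1)=1$. Then

$$(H,G)+\sum_i\chi(2^it)(H^i-H,G^i-G)$$

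is a smooth family in $\mathscr V$ that equals $(H^i,G^i)$ at $t=2^{-i}$. This is a contradiction. $\square$

**Definition 3.1.** A smooth family is *$C^k$-trivial at* $\bar x\in M_0$ if, near $(\bar x,0)$, there is a $C^k$-diffeomorphism $\Theta(x,t)=(\Theta_t(x),t)$ with $\Theta_0=\mathrm{id}$ that carries $M_0\times\mathbb R$ onto $\mathcal M$.

For a smooth germ $f(u,z)$ in the coordinates (2), let $Q(f)$ be the ring of smooth germs modulo the ideal

$$I(f)=\left(f,\ u_i\,\partial f/\partial u_i,\ \partial f/\partial z_j\right). \tag{16}$$

For $y\in E_G(\bar x)$, write $Q_y=Q(G(\bar x,\cdot))$, using coordinates centered at $y$. If $E_G(\bar x)$ is finite, we have the linear map

$$\operatorname{Ker}DH(\bar x)\to\bigoplus_{y\in E_G(\bar x)}Q_y,\qquad v\mapsto D_xG(\bar x,\cdot)v. \tag{17}$$

**Lemma 3.7.** Let a smooth family through $(H,G)$ at $t=0$ and a point $\bar x\in M_0$ be given, with $\operatorname{rank}DH(\bar x)=m$ and $E_G(\bar x)$ finite. If (17) is onto, the family is $C^\infty$-trivial at $\bar x$. It suffices that (17) be onto modulo the class of one germ $e(y)$ at an active index, provided that $e$ vanishes at all nearby indices that are active for some $(x,t)\in\mathcal M$ near $(\bar x,0)$.

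**Proof.** Using the components of $H_t$ as coordinates, we may assume $m=0$ and $\bar x=0$.

Malgrange's preparation theorem (Ref. 13, Chapter IV) states that a finitely generated module $N$ over the smooth germs in $(x,t,y)$ is finitely generated over the germs in $(x,t)$ if $N/(x,t)N$ has finite dimension. At each active index, apply it to the germs in $(x,t,y)$ modulo the ideal (16) formed with $f=G_t(x,y)$. By Nakayama's lemma, the direct sum of these modules is generated by the $\partial G_t/\partial x_j$ and $e$.

All generators of the ideals vanish at active indices, by the Kuhn–Tucker conditions, and so does $e$. Expressing $-\partial_tG_t$ in terms of the module generators, we obtain a smooth field $v(x,t)$ with

$$\partial_tG_t(x,y)+D_xG_t(x,y)v(x,t)=0$$

for all $(x,t)\in\mathcal M$ near the origin and all active $y$.

Evaluating (17) at the active indices shows that the active gradients at $\bar x$ are linearly independent. So (EMFCQ) holds nearby, and both fields $\pm(v,1)$ lie in the tangent cone of $\mathcal M$. By Nagumo's theorem (Ref. 14), a locally closed set is locally forward invariant under a smooth field lying in its tangent cones. The flow of $(v,1)$ provides $\Theta$. $\square$

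**Proof of Theorem 2.1.** Choose Model IV if $\ell=0$, and Model III if $\ell=1$. If $\ell\ge2$ and $k\ge2$, choose Model I. If $k=1$, choose Model III for $\ell=2$ and Model II for $\ell\ge3$. In each case, $c=d_k(Y)+1\le d$, and $Y$ has coordinates $(w,\tilde z)\in W\times\mathbb R^{s-\dim W}$ around some point $\bar y$.

*Step 1. A countable invariant.* Call $x\in M\subset\mathbb R^n$ a *model point with value* $a(0)$ if the germ of $M$ at $x$ is $C^k$-diffeomorphic to the germ of $X[a]\times\{0_m\}$ at the origin.

The tangent cones of the sets $X[a]$ span $\mathbb R^d$. Hence a diffeomorphism in $\mathbb R^n$ between germs of two sets $X[a]\times\{0_m\}$ induces, by restriction and projection, a diffeomorphism in $\mathbb R^d$. By Theorem 2.3, the model points of $M$ are isolated from one another, and each has finitely many values. So the set of all values of $M$ is countable. It is invariant under $C^k$-equivalence.

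*Step 2. A linear problem.* Write the variables as $(x,x'')\in\mathbb R^d\times\mathbb R^m$, and put $H_0=x''$. Choose further distinct points $y^j$, $c\le j<d$, and $y^{j,\pm}$, $0\le j<d$, of depth zero. Near $\bar y$, $y^j$, and $y^{j,\pm}$, prescribe respectively

$$f_{1/2}(w)+\sum_{i<c}x_ie_i(w)+|\tilde z|^2,\qquad x_j+|y-y^j|^2,\qquad1\pm x_j.$$

Join these functions to the constant 1 by convex combinations, using cutoff functions of $y$ with disjoint supports. Call the result $G_0$.

The pair $(H_0,G_0)$ is affine in $(x,x'')$, and its feasible set is compact and convex. At the origin, the active indices are $\bar y$ and the $y^j$, and (EMFCQ) holds. So there is a strictly feasible point, and (EMFCQ) holds everywhere. By Theorems 2.3 and 2.4(b) of Ref. 1, assertion (a) holds on a neighborhood of $(H_0,G_0)$.

*Step 3. Additional variables.* Put $g_1=\partial f_a/\partial a$. In Model II, also put $g_2=u_1u_3$, $g_3=u_2u_3$, and $g_4=u_1u_2u_3$. We check that the $e_j$ and $g_i$ span $Q(f_a)$.

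- In Models I and II, write $f_a=\frac12\sum A_{ij}u_iu_j$. All principal minors of $(A_{ij})$ are nonzero. So the quadrics $u_i\,\partial f_a/\partial u_i$ form a complete intersection and generate all forms of degree 3 and 4, respectively. They express each $u_i^2$ by mixed terms. In Model II, modulo $g_4$, they also give $u_i^2u_j\equiv A_{ij}^2u_i^2u_j$, and hence $u_i^2u_j\equiv0$, for $i\neq j$.
- In Model III, $u^2\equiv-\frac a2uz^2$ and $z^3\equiv-\frac a2uz$. These relations imply $uz^3\equiv u^2z\equiv0$.
- In Model IV, $z_1^3\equiv-\frac a2z_1z_2^2$ and $z_2^3\equiv-\frac a2z_1^2z_2$. These relations imply $z_1^3z_2\equiv z_1z_2^3\equiv0$.

Extend the $g_i$ to smooth functions on $\mathbb R^n\times\mathbb R^r$ with small compact support around $(0,\bar y)$. Given a smooth family through $(H_0,G_0)$, regard

$$\Big(H_t,\ G_t+\sum_ib_ig_i\Big) \tag{18}$$

as a family of problems in the variables $(x,x'',b)$. At the origin, its map (17) is onto. Lemma 3.7 provides a smooth trivialization $\Theta_t$.

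For $t=0$, the feasible set of (18) is given near the origin by $x''=0$ and the inequalities (3b) with $a=\frac12+b_1$. In Model II, the variables $b_2,b_3,b_4$ have no effect: as in Example 2.1, all minimizers near $\bar y$ satisfy $u_1u_3=u_2u_3=0$.

*Step 4. Variation of the value.* By the implicit function theorem, the $b$-component of $\Theta_t(x,0,\beta)$ equals $b$ exactly when $\beta=\beta(x,b,t)$, where $\beta(x,b,0)=b$. Thus, for fixed small $b$ and $t$, the feasible set of (18) in $\mathbb R^n$ is locally a smoothly embedded copy of $X[\frac12+\beta_1(\cdot,b,t)]$. It has a model point with value

$$\tfrac12+\beta_1(0,b,t),$$

and this value has nonzero derivative with respect to $b_1$.

By Lemma 3.6, all pairs $(H,G)$ in an open neighborhood $\mathscr O$ of $(H_0,G_0)$ have the following property: as $b$ ranges over any neighborhood of zero, the values of the sets $M[H,G+\sum b_ig_i]$ cover a nondegenerate interval. Shrink $\mathscr O$ so that (a) holds on it. The $g_i$ have compact support, so these perturbations depend continuously on $b$ in the strong topology. By Step 1, countably many equivalence classes cannot account for an interval of values. This proves (b). $\square$

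For Theorem 2.2, we need two more lemmas. At an active index, put $f=G(x,\cdot)$ and call the numbers $\partial f/\partial u_i(0)\ge0$ the multipliers. The index is *nondegenerate* if they are all positive and $D_z^2f(0)$ is positive definite. We call it a *corner index* if exactly two multipliers vanish, say those of $u_1,u_2$, and the Hessian with respect to $(u_1,u_2,z)$ is nonsingular.

The next lemma refines the dimension count used for (ELICQ) in Ref. 1.

**Lemma 3.8.** Let $d\le d_k(Y)$. For a dense set of pairs in $\mathscr D$, every feasible point $x$ has $\operatorname{rank}DH(x)=m$, finitely many active indices, and one of the following properties.

(i) The map (17) is onto.

(ii) We have $k=1$, one active index is a corner index, the others are nondegenerate, and (17) is onto modulo the class of $u_1u_2$ at the corner index.

**Proof.** By Ref. 1, Lemma 3.7, we may fix $H$ with regular value zero.

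*Step 1. Classes of minima.* Let $f\ge0$ be a germ on (2) with $f(0)=0$. Let $p$ be the number of vanishing multipliers, and let $\kappa$ be the corank of $D_z^2f(0)$.

Set the variables $u_i$ with positive multiplier equal to zero. Choose a nonsingular principal block of $D_z^2f(0)$ of maximal size, and eliminate its variables by solving their stationarity equations. We obtain a germ $g\ge0$ on $\mathbb H^p\times\mathbb R^\kappa$ with $Q(g)\cong Q(f)$. Adding a polynomial in the remaining variables to $f$ adds the same polynomial to $g$. So conditions on the jet of $g$ can be counted as conditions on the jet of $f$.

For a semialgebraic class of jets, let $c^*$ be its codimension minus $s-l$; this discounts the equations $D_zf(0)=0$. Nonnegativity of $g$ forces its terms $u_iz_j$ and its cubic terms in $z$ to vanish. Hence

$$c^*\ge1+p+p\kappa+\binom{\kappa+1}2+\binom{\kappa+2}3. \tag{19}$$

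In particular, $c^*\ge8$ if $\kappa\ge2$, $c^*\ge5$ if $p,\kappa\ge1$, $c^*\ge4$ if $p\ge3$, and $c^*\ge3$ if $p=2$. By Definition 2.2, only the following two cases allow $c^*\le d$.

*Case 1: $p+\kappa\le1$.* If $p=\kappa=0$, then $c^*=\dim Q=1$. If $g(u)$ has order $j$, then $c^*=\dim Q=j$. If $g(z)$ has order $j$, then $c^*=\dim Q=j-1$. Orders above $d+1$, including infinite order, lie in classes with $c^*>d$.

*Case 2: $p=2$, $\kappa=0$.* Here $k=1$ and $d\le4$. Write

$$g=\alpha u_1^2+2\beta u_1u_2+\gamma u_2^2+g^{(3)}+\cdots,\qquad\Delta=\alpha\gamma-\beta^2,$$

where $g^{(3)}$ is the cubic part. Let $\mathfrak m$ denote the maximal ideal.

If $\alpha\gamma\Delta\ne0$, the index is a corner index with $c^*=3$. The quadratic parts of the two germs $u_i\,\partial g/\partial u_i$ are coprime, so $\mathfrak m^3\subset I(g)$ by Nakayama's lemma. Thus $Q$ is spanned by $1,u_1,u_2,u_1u_2$.

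If exactly one of $\alpha,\gamma,\Delta$ vanishes, those quadratic parts span the quadratic multiples of a nonzero linear form $\lambda$. Moreover,

$$2g-\sum_iu_i\,\partial g/\partial u_i\equiv-g^{(3)}\pmod{\mathfrak m^4}.$$

If $\lambda$ does not divide $g^{(3)}$, we again get $\mathfrak m^3\subset I(g)$, and $\dim Q\le4=c^*$. All remaining possibilities have $c^*\ge5$.

Let $\bar Q=Q/\mathbb Ru_1u_2$ in the subcase $\alpha\gamma\Delta\neq0$, and $\bar Q=Q$ otherwise. We have shown that $\dim\bar Q\le c^*$ whenever $c^*\le d$. In these classes, $\bar Q$ is determined by the $(d+4)$-jet.

*Step 2. Transversality.* Consider at most $d+1$ distinct active indices at one point of $H^{-1}(0)$, in prescribed faces and classes. Let $C$ be the sum of their numbers $c^*$. If $C>d$, the number of conditions exceeds the number of variables.

If $C\le d$, consider the map (17) with values in the sum of their spaces $\bar Q$. The $x$-derivatives of the jets in $y$ are free jet coordinates, and the target has dimension at most $C$. So failure of surjectivity imposes at least $d-C+1$ further conditions. Again there are more conditions than variables.

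In countably many adapted charts, these exceptional sets of multijets are semialgebraic, and hence finite unions of manifolds. By the multijet transversality theorem (Ref. 13, Chapter II), a dense set of functions $G$ has multijets transversal to all these manifolds, and therefore disjoint from them.

For such $G$, the active indices at any feasible point satisfy $\sum c^*\le d$, and the map into $\bigoplus\bar Q$ is onto. If the subcase $\alpha\gamma\Delta\ne0$ occurs, then $d\le4$ leaves room for at most one further index, and that index has $c^*=1$. This gives (i) or (ii). $\square$

Our $C^1$-trivializations will not be constructed from vector fields. We therefore join them by composition, a familiar device in isotopy theory.

**Lemma 3.9.** Let a smooth family with uniformly bounded feasible sets be $C^k$-trivial at every point of $M_0$. Then $M_t$ is $C^k$-equivalent to $M_0$ for all small $t$.

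**Proof.** Choose local trivializations $\Theta^1,\dots,\Theta^N$, defined near $K_i\times\{0\}$, where the $K_i$ are compact and their interiors cover $M_0$. Let $\theta^0_\tau(x,t)=(x,t+\tau)$, and put

$$\theta^i_\tau=\Theta^i\circ\theta^0_\tau\circ(\Theta^i)^{-1},\qquad i\ge1.$$

For $i\ge1$, these local maps raise $t$ by $\tau$ and preserve both $\mathcal M$ and its complement.

Take a smooth partition of unity $\chi_0,\dots,\chi_N$ on $\mathbb R^n$ with $\operatorname{supp}\chi_0\cap M_0=\varnothing$ and $\operatorname{supp}\chi_i\subset\operatorname{int}K_i$ for $i\ge1$. For small $t$, define

$$(\Psi_t(x),t)=\theta^N_{t\chi_N(x)}\circ\cdots\circ\theta^0_{t\chi_0(x)}(x,0),$$

omitting the factor with index $i\ge1$ when $x\notin K_i$. All the $\chi_i$ are evaluated at the initial point, so the last coordinate is indeed $t$.

The map $\Psi$ is jointly $C^k$, $\Psi_0=\mathrm{id}$, and $\Psi_t=\mathrm{id}$ outside a fixed compact set. Hence $\Psi_t$ is a diffeomorphism for small $t$. By uniform boundedness, $M_\tau$ misses $\operatorname{supp}\chi_0$ for small $\tau$. So every factor preserves membership and nonmembership in $\mathcal M$, and $\Psi_t(M_0)=M_t$. $\square$

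**Proof of Theorem 2.2.** Openness follows from Definition 2.1. For density, take a pair as in Lemma 3.8. By Lemmas 3.6 and 3.9, it suffices to show that every smooth family through this pair is $C^k$-trivial at every feasible point $\bar x$.

If Lemma 3.8(i) holds at $\bar x$, apply Lemma 3.7. Otherwise $k=1$, and we consider the nonsingular Hessian with respect to $(u_1,u_2,z)$ at the corner index.

*Case 1. The Hessian has a negative eigenvalue.* This persists nearby, so no nearby minimizer has both $u_1>0$ and $u_2>0$. Lemma 3.7 applies with $e=u_1u_2$.

*Case 2. The Hessian is positive definite.* Choose a small compact coordinate box around each active index. For $(x,t)$ near $(\bar x,0)$, the function $G_t(x,\cdot)$ is strictly increasing there in each variable with positive multiplier, and strictly convex in the remaining variables. It therefore has a unique minimizer on the box.

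By Danskin's theorem (Ref. 15), the minimum values $\phi^i(x,t)$ are of class $C^1$, and their derivatives are those of $G_t$ at the minimizers. Near $(\bar x,0)$,

$$\mathcal M=\{(x,t)\mid H_t(x)=0,\ \phi^i(x,t)\ge0\text{ for all }i\}.$$

Evaluating (17) at the active indices shows that the rows of $DH_0(\bar x)$ and the $D_x\phi^i(\bar x,0)$ are linearly independent. Complete $(H_t,\phi^i(\cdot,t))$ by linear functions to a local $C^1$-coordinate system $\Xi_t$. Then $\Theta_t=\Xi_t^{-1}\circ\Xi_0$ is the required trivialization. $\square$
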